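# Exact Lagrange Multipliers for Rational Semidefinite Programs by a Polynomial Time Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a constraint qualification, the multiplier rule for a linear matrix inequality may hold only in a limiting form. We show that, for rational data, the limits can be removed by a reformulation that takes polynomial time. It appends rational matrix inequalities in additional variables, preserves the feasible set as a projection, and makes ordinary Lagrange multipliers characterize the minimizers of every real-valued convex function of the original variables. We also convert, in polynomial time, every rational semidefinite program with finite value into a block diagonal one with the same value, strict primal and dual feasibility, and a unique, strictly complementary primal-dual solution. This solution contains the least norm minimizer of the original program whenever a minimizer exists. Both reformulations are exact, but they may be very badly conditioned.

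## 1. Introduction

Let $F(x)=F_0+\sum_{i=1}^m x_iF_i$, where the $F_i$ are symmetric $n\times n$ matrices, and let $A=\{x\in\mathbb R^m \mid F(x)\succeq0\}$. By the Pshenichnyi-Rockafellar Lemma, a point $a\in A$ minimizes a real-valued convex function $f$ over $A$ exactly when $0\in\partial f(a)+N_A(a)$. In applications one needs this inclusion in the multiplier form

$$\hat F^*(Z)\in\partial f(a),\qquad \operatorname{Tr}[ZF(a)]=0,\qquad Z\succeq0, \tag{1}$$

where $\hat F^*(Z)=(\operatorname{Tr}[ZF_1],\dots,\operatorname{Tr}[ZF_m])$. This form is valid under Slater's condition and may fail without it. It fails, for example, for $f(x)=x$ and $F(x)=\left(\begin{smallmatrix}0&x\\x&1\end{smallmatrix}\right)$. Jeyakumar and Wu [9] obtained a rule that needs no qualification by replacing $Z$ with a sequence of matrices and the subgradient with a sequence of $\varepsilon$-subgradients (see also [6]).

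In the example, (1) is restored by appending the redundant constraint $x=0$. In general it is restored by appending the equations of the affine hull of $A$. There are two obstacles to doing so. Finding these equations includes deciding whether $A$ is empty, for which no polynomial time algorithm is known. Moreover, their coefficients may be irrational when $F$ is rational (Example 5.2), and the algebraic numbers arising in semidefinite programming can have exponential degree [14].

Our aim is to show that the equations can be imposed without being found. Given a rational $F$, we construct in polynomial time a rational inequality $G(x,y)\succeq0$ whose feasible set projects onto $A$ and has the following properties (Theorem 5.1 and Corollaries 5.3 and 5.4).

- The ordinary multiplier rule for $G$ holds for every real-valued convex objective in $x$.
- If $A$ is empty, the ordinary Farkas certificate for $G$ exists.
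- If $A$ is nonempty, $G$ has singularity degree at most one, and its violation bounds the distance from $x$ to $A$ linearly on bounded sets.

We also show that all the usual regularity hypotheses can be enforced at once (Theorem 5.5). Every rational semidefinite program with finite value can be converted in polynomial time into a block diagonal program with exactly the same value, which is strictly feasible on both sides and has a unique, strictly complementary primal-dual solution. The original program may have a duality gap or an unattained infimum. If it has minimizers, the one of least norm is a subvector of the new minimizer.

The closest earlier results are of two kinds. Facial reduction [5] and the reformulations in [13] repair the primal problem, but they need exact solutions of auxiliary conic problems. The self-dual embedding needs such solutions as well in the ill-posed cases [17]. The exact duals of Ramana [18] and of Klep and Schweighofer [11] are explicit and of polynomial size, even for real data. They supply a new dual problem, but not a description of $A$ for which (1) holds. For rational data, Theorem 5.1 combines the two features: it is a polynomial time reformulation of the primal whose ordinary Lagrange dual is exact. Pataki characterized the systems that lack multipliers [15] and the programs that lack strict complementarity [16]. For the original inequality, the general error bound is the Hölder bound of Sturm [19].

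The proof shows that the coefficients of the affine hull are optimal values of regular programs which can be written down in advance. Section 3 develops a calculus for such values. It builds on the idea of Tarasov and Vyalyi [20] of splitting an arithmetic circuit into two monotone circuits and evaluating these by semidefinite programs. It also uses fixed points of monotone polynomial systems, as studied in [8]. Section 4 determines the affine hull by cubic equations with an injective Jacobian, read off from an approximate analytic center. Kolmogorov, Naldi and Zapata [12] earlier derived from an approximate solution a polynomial system with an isolated, possibly singular, real solution. Our use of weighted flags is modelled on Kempf's [10]. Section 5 contains the main results.

The constructions have large polynomial size and encode doubly exponential numbers. They are structural results, and they do not give a polynomial time method for solving semidefinite programs.

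## 2. Preliminaries

A **pencil** is an affine map $G(y)=G_0+\sum_i y_iG_i$ into the symmetric matrices with a given block diagonal structure. Several matrix inequalities, scalar inequalities and linear equations are regarded as one pencil, an equation being a pair of inequalities. Dual matrices always have the block structure of the pencil. Polynomial time refers to the Turing model.

A **program** $(\ell,G)$ is the problem of minimizing an affine function $\ell(y)$ subject to $G(y)\succeq0$. If its value $\alpha$ is finite, a **multiplier** is a real matrix $Z\succeq0$ such that

$$\ell(y)-\alpha=\operatorname{Tr}[ZG(y)]\quad\text{for all }y. \tag{2}$$

Thus a multiplier is an optimal solution of the Lagrange dual with no duality gap. A strictly feasible program with finite value has a multiplier [3]. If $y^*$ is a minimizer, the multipliers are the matrices $Z\succeq0$ for which $ZG(y^*)=0$ and $\ell-\operatorname{Tr}[ZG]$ is constant.

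A program is **regular** if it has a unique minimizer $y^*$ and a unique multiplier $Z$, and $G(y^*)+Z\succ0$. A regular program is strictly feasible. Otherwise separation would give a nonzero $Y\succeq0$ with $\operatorname{Tr}[YG]\equiv0$, and $Z+Y$ would be another multiplier. Its dual is also regular (Lemma 3.1), hence strictly feasible. Regularity is the combination of strict complementarity with primal and dual nondegeneracy, read blockwise [1]. For the role of nondegeneracy in stability and in Newton methods, see [7].

A **representation** of a real number $\alpha$ is a regular program with rational data and value $\alpha$. A rational number $\alpha$ is represented by $\min\{y\mid y\ge\alpha\}$.

We use semialgebraic choice and the Puiseux expansion at $0^+$ of a semialgebraic function of one variable [2, 4]. We also use the following consequence of quantifier elimination with coefficient bounds [2, Theorem 14.16] and Cauchy's bound for roots. Put $\Theta_k=2^{2^k}$, a number obtained from $2$ by $k$ squarings.

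**Proposition 2.1.** *For every $q$ there is a polynomial $k(\cdot)$ with the following property. Let $S\subset\mathbb R$ be defined by a prenex formula of length at most $s$ with at most $q$ blocks of quantifiers, with integer coefficients written in binary and exponents in unary. Then every nonzero boundary point $t$ of $S$ satisfies $1/\Theta_{k(s)}<|t|<\Theta_{k(s)}$.*

For quantities depending on $\varepsilon$, the relation $\asymp$ means that each is bounded by a constant multiple of the other for all small $\varepsilon>0$. For positive definite matrices it refers to the Löwner order. If $W=\operatorname{diag}(w_l)$, then $\varepsilon^W=\operatorname{diag}(\varepsilon^{w_l})$.

**Lemma 2.2.** *Let $\|\cdot\|_\varepsilon$, $0<\varepsilon\le1$, be norms on $\mathbb R^k$ such that $\|u\|_\varepsilon$ is semialgebraic in $(\varepsilon,u)$ and nondecreasing in $\varepsilon$. Then there are an orthogonal matrix $U$ and rational numbers $0\le w_1\le\dots\le w_k$ such that $\|u\|_\varepsilon\asymp\|\varepsilon^WU^Tu\|$, uniformly in $u$.*

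**Proof.** For each $u\ne0$ we have $\|u\|_\varepsilon\asymp\varepsilon^{\nu(u)}$ with a rational $\nu(u)\ge0$. Put $\nu(0)=\infty$. The sets $\{\nu\ge t\}$ form a chain of subspaces. Choose an orthonormal basis adapted to this chain, and let the $w_l$ be the values of $\nu$ on it. We may assume that it is the standard basis. The triangle inequality gives $\|u\|_\varepsilon\le C\|\varepsilon^Wu\|$.

For the converse, choose a semialgebraic curve $u(\varepsilon)$ that maximizes $\|\varepsilon^Wu\|$ subject to $\|u\|_\varepsilon\le1$. Write $u(\varepsilon)=\tilde u(\varepsilon)+O(1)$, where $\tilde u(\varepsilon)=\sum_{j=1}^t\varepsilon^{q_j}u_j$ with distinct $q_j<0$. By monotonicity, $\|\tilde u(\varepsilon)\|_\varepsilon=O(1)$ and

$$\|\tilde u(2^i\varepsilon)\|_\varepsilon\le\|\tilde u(2^i\varepsilon)\|_{2^i\varepsilon}=O(1),\qquad i=0,\dots,t-1.$$

The Vandermonde matrix $(2^{iq_j})$ is invertible, so $\|\varepsilon^{q_j}u_j\|_\varepsilon=O(1)$ for each $j$. Hence $u_j$ lies in the span of the basis vectors with $w_l\ge-q_j$. Therefore $\varepsilon^Wu(\varepsilon)$ is bounded. □

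## 3. Values of Regular Programs

In this section we construct new representations from given ones. None of the constructions requires the represented numbers to be known.

**Lemma 3.1.** *(i) A representation of $-\alpha$ can be computed in polynomial time from one of $\alpha$.*

*(ii) Let $(\ell^i,G^i)$ represent $\alpha_i$, and let $\ell$, $G$ and the matrices $E_i$ be rational. Suppose that the program $(\ell,G-\sum_i\alpha_iE_i)$ is regular, with value $\beta$, minimizer $y^*$ and multiplier $Z$, and that $\lambda_i:=\operatorname{Tr}[ZE_i]>0$ for all $i$. Then*

$$\text{minimize }\ell(y)\quad\text{subject to}\quad G(y)-\sum_i\ell^i(y^i)E_i\succeq0,\quad G^i(y^i)\succeq0\ \text{ for all } i$$

*is a representation of $\beta$, and the $y$-part of its minimizer is $y^*$.*

**Proof.** (i) Let $(\ell,G)$ represent $\alpha$. By Gaussian elimination, parametrize injectively the affine space of all $Z$ for which $\ell-\operatorname{Tr}[ZG]$ is constant. On this space minimize $\operatorname{Tr}[ZG_0]-\ell(0)$ subject to $Z\succeq0$. The value is $-\alpha$, and the minimizers are the multipliers of $(\ell,G)$.

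A matrix $X\succeq0$ is a multiplier of the new program exactly when $\operatorname{Tr}[(X-G_0)Z]=\alpha-\ell(0)$ on the affine space. This means that $X=G(y)$ for some $y$ with $\ell(y)=\alpha$. So the new program is regular.

(ii) Let $Z^i$ be the multiplier of $(\ell^i,G^i)$. Identically in all variables,

$$\ell(y)-\beta=\operatorname{Tr}\Big[Z\Big(G(y)-\sum_i\ell^i(y^i)E_i\Big)\Big]+\sum_i\lambda_i\operatorname{Tr}[Z^iG^i(y^i)].$$

The minimizers of the given programs together form a feasible point with value $\beta$. Hence $(Z,(\lambda_iZ^i)_i)$ is a multiplier, and it is strictly complementary to this point. Since $\lambda_i>0$, every minimizer satisfies $\ell^i(y^i)=\alpha_i$. This determines each $y^i$, and then $y$.

Given any multiplier, fix the $y^i$ at their optimal values in (2). This shows that its first part is $Z$. Varying $y^i$ alone then shows that its $i$-th part is $\lambda_iZ^i$. □

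Applying (ii) to $\min\{t\mid t-\alpha_1-\alpha_2\ge0\}$ gives sums, and (i) then gives differences. If $\alpha>0$, the program $\min\{t\mid\left(\begin{smallmatrix}t&1\\1&\alpha\end{smallmatrix}\right)\succeq0\}$ is regular, with multiplier $(1,-1/\alpha)^T(1,-1/\alpha)$. Substituting a representation of $-\alpha$ gives one of $1/\alpha$.

**Lemma 3.2.** *Let $\psi:\mathbb R^s\to\mathbb R^s$ have components of the forms*

$$\psi_j(h)=\alpha_j+b_j^Th+\tfrac12\|B_jh\|^2\qquad\text{or}\qquad\psi_j(h)=\max(h_i,h_k),$$

*where $b_j$ and $B_j$ have nonnegative rational entries and the $\alpha_j$ are given by representations. Suppose that $h^*=\psi(h^*)\ge0$, that no maximum has a tie at $h^*$, and that $D=\psi'(h^*)$ has spectral radius less than one. Then representations of the $h_j^*$ can be computed in polynomial time.*

**Proof.** Express $h_j\ge\psi_j(h)$ by two scalar inequalities in the case of a maximum, and otherwise by

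$$\begin{pmatrix}h_j-\alpha_j-b_j^Th&(B_jh)^T\\B_jh&2I\end{pmatrix}\succeq0.$$

For each $j$, exactly one block is singular at $h^*$, and its kernel is a line. For the displayed block the kernel is spanned by $(1,-B_jh^*/2)$. Pairing the singular block with the positive semidefinite matrices supported on its kernel gives the functions

$$\lambda_j\,[(I-D)(h-h^*)]_j,\qquad\lambda_j\ge0.$$

In particular, $(I-D)(h-h^*)\ge0$ for every feasible $h$. Since $D\ge0$ entrywise, $(I-D)^{-1}=\sum_tD^t\ge I$ entrywise. Thus $h\ge h^*$.

Let $\omega$ be a positive rational vector. The objective $\omega^Th$ has the unique minimizer $h^*$ and the unique multiplier given by $\lambda=(I-D)^{-T}\omega>0$. The program is therefore regular, and Lemma 3.1(ii) gives a representation of $\omega^Th^*$. Take $\omega=\mathbf 1+e_j$ and $\omega=\mathbf 1$, and subtract. □

We apply this lemma by writing each number as $u=u^+-u^-$ with $u^\pm\ge0$. A product is then split as

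$$\begin{aligned}(uv)^+&=\tfrac12(u^++v^+)^2+\tfrac12(u^-+v^-)^2,\\(uv)^-&=\tfrac12(u^++v^-)^2+\tfrac12(u^-+v^+)^2.\end{aligned} \tag{3}$$

A **circuit** is a straight-line program with rational constants, the four arithmetic operations, and the test $\chi$, where $\chi(u)=1$ for $u>0$ and $\chi(u)=0$ otherwise.

**Lemma 3.3.** *Suppose that a circuit and representations of its inputs are given, and that no division by zero occurs at these inputs. Then representations of its outputs can be computed in polynomial time.*

**Proof.** Assume first that there is no division, and regard the constants as inputs. Each input is the optimal value of a given program. Hence each number occurring in the circuit is defined by a formula of polynomial length with a bounded number of quantifier blocks. By Proposition 2.1 we can choose $\Theta=\Theta_k$, with $k$ polynomially bounded, so that each nonzero such number has modulus between $3/\Theta$ and $\Theta$. Every test can then be replaced by

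$$\chi(u)=\max(\Theta u-1,0)-\max(\Theta u-2,0),$$

and neither maximum has a tie.

Generate $\Theta$ by $k$ squarings, and split each input as $\alpha=(\alpha+\Theta)-\Theta$. Split sums and differences by adding the appropriate parts, products by (3), and maxima by

$$\max(u,0)=\max(u^+,u^-)-u^-.$$

All the parts are nonnegative, and they satisfy a system of the form in Lemma 3.2. The system is acyclic, so its Jacobian is nilpotent. Lemma 3.2 and a subtraction give the result.

If there are divisions, carry each number as a fraction $p/q$ and replace $\chi(p/q)$ by $\chi(pq)$. For an output $p/q$, the first case gives representations of $pq$ and $q^2$. One reciprocal and one product finish the construction. □

The next lemma goes beyond finite computations, to exact solutions of polynomial systems. For $s\ge1$ put $\kappa=(s+1)^3$ and $\rho_s=1/(16\kappa)$.

**Lemma 3.4.** *Let $p:\mathbb R^s\to\mathbb R^s$ be a polynomial map of degree at most three whose coefficients have modulus at most $\rho_s/4$. Then $p$ has exactly one fixed point in $[-1,1]^s$. Representations of its coordinates can be computed in polynomial time from representations of the coefficients.*

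**Proof.** Write $\rho=\rho_s$. Each component of $p$ has at most $\kappa$ terms, so $p$ is a contraction of $[-1,1]^s$ into itself in the maximum norm.

Introduce a variable for each coefficient of a nonconstant term and for each monomial of degree two or three. The equation $h=p(h)$ becomes a system

$$z_j=\beta_j+\sum_{(i,k)\in I_j}z_iz_k,\qquad|\beta_j|\le\rho/4,\quad|I_j|\le\kappa,$$

in which each $\beta_j$ is zero or a coefficient of $p$. Using (3), define a map $\psi$ of the variables $(z^+,z^-)$ by

$$\psi_j^+=\frac\rho4+\beta_j+\sum_{I_j}(z_iz_k)^+,\qquad\psi_j^-=\frac\rho4+\sum_{I_j}(z_iz_k)^-.$$

On the cube where all variables lie in $[0,\rho]$, we have $0\le\psi_j^\pm\le\rho/2+4\kappa\rho^2<\rho$. The row sums of $\psi'$ there are at most $8\kappa\rho=1/2$. So $\psi$ has a fixed point in this cube, and Lemma 3.2 applies to it. The difference $z^+-z^-$ solves the system. Its $h$-part lies in $[-\rho,\rho]^s$ and is therefore the fixed point of $p$. □

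## 4. The Linear Hull of a Spectrahedral Cone

Throughout this section $F$ is a rational pencil of order $n$ in $m\ge1$ variables, with $F_0=0$. Let $K=\{x\mid F(x)\succeq0\}$ and $V=K-K$. We shall represent the entries of the orthogonal projector onto $V$.

For $\varepsilon>0$ put

$$M_\varepsilon(x)=\operatorname{diag}\big(F(x)+\varepsilon I,\ 1+x_1,\dots,1+x_m,\ 1-x_1,\dots,1-x_m,\ I\big),$$

where the last block pads the order to the next power of two, $N$. Let $K_\varepsilon=\{x\mid M_\varepsilon(x)\succeq0\}$. These compact convex sets decrease to $K\cap[-1,1]^m$ as $\varepsilon\downarrow0$. For $\varepsilon\le1$ they contain a ball of radius $c\varepsilon$ about the origin, with $c>0$ fixed.

On the interior of $K_\varepsilon$, the Hessian $H_\varepsilon(x)$ of $-\log\det M_\varepsilon$ satisfies

$$h^TH_\varepsilon(x)h=\big\|M_\varepsilon(x)^{-1/2}\big(M_\varepsilon(x+h)-M_\varepsilon(x)\big)M_\varepsilon(x)^{-1/2}\big\|_{\rm Frob}^2\ge2\|h\|^2. \tag{4}$$

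Let $g=(\det M_\varepsilon)^{1/N}$ on $K_\varepsilon$. Its unique maximizer $x_\varepsilon$ is the analytic center. For $0<\varepsilon<1$, put $v_\varepsilon=g(x_\varepsilon)$ and define an approximate center $\tilde x_\varepsilon$ by

$$(\tilde x_\varepsilon)_l=\min\{x_l\mid x\in K_\varepsilon,\ g(x)\ge(1-\varepsilon^4)v_\varepsilon\},\qquad l=1,\dots,m. \tag{5}$$

**Lemma 4.1.** *Representations of the coordinates of $\tilde x_\varepsilon$ can be computed in polynomial time from $F$ and a representation of $\varepsilon\in(0,1)$.*

**Proof.** We use the standard semidefinite description of $g$ from [3] and check regularity. Write $M=M_\varepsilon$. Let $\Delta$ be a lower triangular $N\times N$ matrix of variables with diagonal entries $\tau_N,\dots,\tau_{2N-1}$, and let $\tau_1,\dots,\tau_{N-1}$ be further variables. Writing $\operatorname{Diag}$ for the diagonal part of a matrix, impose

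$$\begin{pmatrix}M(x)&\Delta\\\Delta^T&\operatorname{Diag}\Delta\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\tau_{2j}&\tau_j\\\tau_j&\tau_{2j+1}\end{pmatrix}\succeq0\quad(1\le j<N). \tag{6}$$

If $\tau_1>0$, these constraints imply that all $\tau_j$ are positive, that $M(x)\succeq\Delta(\operatorname{Diag}\Delta)^{-1}\Delta^T$, and that

$$\tau_1^N\le\det\operatorname{Diag}\Delta\le\det M(x).$$

When $M(x)\succ0$, the value $\tau_1=g(x)$ is attained by exactly one choice of the auxiliary variables. This choice is $\Delta=LD$ and $\tau_j=(\tau_{2j}\tau_{2j+1})^{1/2}$, where $M(x)=LDL^T$ with $L$ unit lower triangular and $D$ diagonal.

Consider two programs with the constraints (6):

(a) minimize $-\tau_1$;

(b) minimize $x_l$, with the extra constraint $\tau_1\ge(1-\varepsilon^4)v_\varepsilon$.

Their values are $-v_\varepsilon$ and $(\tilde x_\varepsilon)_l$. Since $\log g$ is strictly concave, each has a unique minimizer $(x,\Delta,\tau)$, and $\tau_1=g(x)>0$ there.

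To find the multipliers, mark the running variables by primes and write $\Delta'=LC$ with $C$ lower triangular. Then $\operatorname{Diag}\Delta'=\operatorname{Diag}C$. At the minimizer, the kernel of the large block is $\{(u,-L^Tu)\mid u\in\mathbb R^N\}$. So the complementary matrices contribute to (2) the terms

$$\operatorname{Tr}[\Lambda M(x')]-\operatorname{Tr}[L^T\Lambda L(C+C^T-\operatorname{Diag}C)]$$

and

$$c_j\Big(\frac{\tau'_{2j}}{\tau_{2j}}+\frac{\tau'_{2j+1}}{\tau_{2j+1}}-\frac{2\tau'_j}{\tau_j}\Big),$$

with $\Lambda\succeq0$ and $c_j\ge0$. Let $\lambda=1$ in (a), and let $\lambda$ be the multiplier of the extra constraint in (b).

Comparing the coefficients of $\tau_1',\dots,\tau_{N-1}'$ gives $c_1=\lambda\tau_1/2$ and $c_j=c_{\lfloor j/2\rfloor}/2$ for $j\ge2$. The coefficients of $C$ give $L^T\Lambda L=(\lambda\tau_1/N)D^{-1}$, that is, $\Lambda=(\lambda\tau_1/N)M(x)^{-1}$. The coefficients of $x'$ leave the condition $\nabla g(x)=0$ in (a) and $\lambda\nabla g(x)=e_l$ in (b). The first holds at $x_\varepsilon$. The second holds for a unique $\lambda$, which is positive, by the Kuhn-Tucker theorem for (5).

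Thus both programs have a unique multiplier, with $\Lambda\succ0$ and all $c_j>0$. Both are regular. Lemma 3.1(ii) applies to the parameter $-\varepsilon$ because $\Lambda\succ0$, and to $(1-\varepsilon^4)v_\varepsilon$ because $\lambda>0$. Apply it to (a), use Lemma 3.3 to represent $(1-\varepsilon^4)v_\varepsilon$, and then apply it to (b). □

Put $X_\varepsilon=F(\tilde x_\varepsilon)+\varepsilon I$ and $Y_\varepsilon=H_\varepsilon(\tilde x_\varepsilon)^{-1}$.

**Lemma 4.2.** *For small $\varepsilon$, the point $\tilde x_\varepsilon$ is interior to $K_\varepsilon$ and, uniformly in $u$,*

$$u^TY_\varepsilon u\asymp\max_{x\in K_\varepsilon}(u^Tx)^2. \tag{7}$$

*There are rational numbers $0\le w_1\le\dots\le w_m$ and $0\le r_1\le\dots\le r_n\le\frac12$, and orthogonal matrices $U_1,U_2$, such that*

$$Y_\varepsilon\asymp U_1\varepsilon^{2W}U_1^T,\qquad X_\varepsilon\asymp U_2\varepsilon^{2R}U_2^T,$$

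*where $W=\operatorname{diag}(w_l)$ and $R=\operatorname{diag}(r_i)$.*

**Proof.** Write $M=M_\varepsilon(x_\varepsilon)$, $H=H_\varepsilon(x_\varepsilon)$ and $\|h\|_H^2=h^THh$. Stationarity at $x_\varepsilon$ gives $\operatorname{Tr}[M^{-1}M_\varepsilon(x)]=N$ for all $x$. With (4), this yields the usual estimates at an analytic center:

$$M_\varepsilon(x)\preceq NM\quad\text{and}\quad\|x-x_\varepsilon\|_H\le N\qquad(x\in K_\varepsilon).$$

Also $x_\varepsilon+h\in K_\varepsilon$ whenever $\|h\|_H\le1$. Since $0\in K_\varepsilon$, it follows that

$$u^TH^{-1}u\asymp\max_{K_\varepsilon}(u^Tx)^2,\qquad u^T(F(x_\varepsilon)+\varepsilon I)u\asymp\max_{K_\varepsilon}u^T(F(x)+\varepsilon I)u.$$

The square roots of the two maxima are norms satisfying the hypotheses of Lemma 2.2. The second maximum is at least $\varepsilon\|u\|^2$, which gives $r_i\le1/2$.

It remains to pass from $x_\varepsilon$ to $\tilde x_\varepsilon$. By (4), every point of the set in (5) satisfies $\|x-x_\varepsilon\|^2\le-N\log(1-\varepsilon^4)$. Hence $\tilde x_\varepsilon-x_\varepsilon=O(\varepsilon^2)$. Since $K_\varepsilon$ contains a ball of radius $c\varepsilon$, we have $H=O(\varepsilon^{-2})$. So $\|\tilde x_\varepsilon-x_\varepsilon\|_H\to0$. By (4), $M_\varepsilon(\tilde x_\varepsilon)\asymp M$, and consequently $H_\varepsilon(\tilde x_\varepsilon)\asymp H$. □

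We next extract bases adapted to these weights by rational operations. Cholesky factorization, pivoting on the first largest diagonal entry, gives

$$Y_\varepsilon=\Pi_1L\operatorname{diag}(\sigma_l)L^T\Pi_1^T.$$

Here $\Pi_1$ is a permutation matrix, $\sigma_1\ge\dots\ge\sigma_m>0$, and $L$ is unit lower triangular with entries of modulus at most one. Both $L$ and $L^{-1}$ are bounded, so comparison of eigenvalues gives $\sigma_l\asymp\varepsilon^{2w_l}$.

Group the indices into blocks of equal weight. Let $L_0$ be the block diagonal part of $L$, and put $T_\varepsilon=\Pi_1LL_0^{-1}$. Since $L_0$ commutes with $\varepsilon^W$, we have $Y_\varepsilon\asymp T_\varepsilon\varepsilon^{2W}T_\varepsilon^T$. All these matrices are semialgebraic in $\varepsilon$. Hence $\Pi_1$ is constant for small $\varepsilon$, and $T_\varepsilon$ converges to an invertible matrix $T_*$.

By Lemma 4.2, $\varepsilon^{-W}U_1^TT_\varepsilon\varepsilon^W$ is bounded. So $(U_1^TT_*)_{lk}=0$ whenever $w_k<w_l$, and $\varepsilon^{-W}U_1^TT_*\varepsilon^W$ has an invertible limit. Thus $T_*$ may replace $U_1$ in Lemma 4.2.

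Apply the same construction to $X_\varepsilon$, with permutation $\Pi_2$ and pivots $\delta_i$. Let $Q_\varepsilon$ be the inverse transpose of the resulting matrix, and let $Q_*$ be its limit. Altogether,

$$Y_\varepsilon\asymp T_*\varepsilon^{2W}T_*^T,\quad Q_*^TX_\varepsilon Q_*\asymp\varepsilon^{2R},\quad\sigma_l\asymp\varepsilon^{2w_l},\quad\delta_i\asymp\varepsilon^{2r_i}. \tag{8}$$

Call a pair of matrices $(\eta,\xi)$ **admissible** if $\eta_{lk}=0$ unless $w_k<w_l$, and $\xi_{ki}=0$ unless $r_k<r_i$. Such matrices are nilpotent, and the pairs $(I+\eta,I+\xi)$ form a group. Both $(T_\varepsilon,Q_\varepsilon)$ and $(T_*,Q_*)$ lie in the affine space

$$\mathcal E=\{(\Pi_1(I+\eta),\Pi_2(I+\xi))\mid(\eta,\xi)\text{ admissible}\}.$$

Let $\Phi$ be the polynomial map on $\mathcal E$, of degree at most three, whose components are

$$\big(Q^TF(Te_l)Q\big)_{ij}\qquad\text{for all }(l,i,j)\text{ with }w_l<r_i+r_j. \tag{9}$$

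**Proposition 4.3.** *The map $\Phi$ vanishes at $(T_*,Q_*)$, and its derivative there is injective. Moreover, $V$ is spanned by the columns $T_*e_l$ with $w_l=0$.*

**Proof.** A vector $u$ is orthogonal to $V$ if and only if the maximum in (7) tends to zero. By (8), this means that $\varepsilon^WT_*^Tu\to0$. This proves the last assertion.

Put

$$\bar F(y)=Q_*^TF(T_*y)Q_*,\qquad F_\varepsilon(y)=\varepsilon^{-R}\bar F(\varepsilon^Wy)\varepsilon^{-R},\qquad J_\varepsilon=\varepsilon\,\varepsilon^{-R}Q_*^TQ_*\varepsilon^{-R}.$$

By (4), $\|X_\varepsilon^{-1/2}F(x)X_\varepsilon^{-1/2}\|_{\rm Frob}^2\le x^TY_\varepsilon^{-1}x$. Taking $x=T_*\varepsilon^We_l$ and using (8), we see that

$$F_\varepsilon(e_l)_{ij}=\varepsilon^{w_l-r_i-r_j}\bar F(e_l)_{ij}$$

is bounded. Hence $\Phi(T_*,Q_*)=0$.

Call $w_l-r_i-r_j$ the *excess* of the term $y_l$ in position $(i,j)$. We have shown that all terms of $\bar F$ have nonnegative excess. So $F_\varepsilon$ converges to the part $F^0$ of $\bar F$ of excess zero. Also, $J_\varepsilon$ converges to a matrix $J\succeq0$ with $J_{ij}=0$ unless $r_i=r_j=1/2$. Let $E=\lim_{\varepsilon\downarrow0}\varepsilon^W$, and consider the open set

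$$\Omega=\{y\mid\|T_*Ey\|_\infty<1,\ F^0(y)+J\succ0\}.$$

We claim that $\Omega$ is bounded and nonempty. By (7) and (8), the sets

$$\varepsilon^{-W}T_*^{-1}K_\varepsilon=\{y\mid\|T_*\varepsilon^Wy\|_\infty\le1,\ F_\varepsilon(y)+J_\varepsilon\succeq0\}$$

are uniformly bounded. Each point of $\Omega$ belongs to them for small $\varepsilon$, so $\Omega$ is bounded. At $y_\varepsilon=\varepsilon^{-W}T_*^{-1}\tilde x_\varepsilon$ we have $F_\varepsilon(y_\varepsilon)+J_\varepsilon\asymp I$, by (8). Since $J\succeq0$, half of any cluster point of $y_\varepsilon$ lies in $\Omega$. This proves the claim.

Now parametrize $\mathcal E$ by $(T_*(I+\eta),Q_*(I+\xi))$, and suppose that a nonzero admissible $(\eta,\xi)$ lies in the kernel of the derivative. This says that

$$\bar F(\eta y)+\xi^T\bar F(y)+\bar F(y)\xi \tag{10}$$

has no terms of negative excess. Assign the degree $w_k-w_l$ to $\eta_{lk}$ and the degree $r_k-r_i$ to $\xi_{ki}$. In (10), each such entry changes the excess of the term on which it acts by its degree.

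Let $-\gamma<0$ be the lowest degree of a nonzero entry, and let $(\eta_0,\xi_0)\ne0$ retain only the entries of that degree. The part of (10) of excess $-\gamma$ vanishes, so

$$F^0(\eta_0y)+\xi_0^TF^0(y)+F^0(y)\xi_0=0\quad\text{for all }y.$$

Admissibility also gives $E\eta_0=0$, because $w_k\ge0$, and $J\xi_0=0$, because $r_i\le1/2$. Differentiation in $t$ now shows that, for all $t$ and $y$,

$$e^{t\xi_0^T}\big(F^0(e^{t\eta_0}y)+J\big)e^{t\xi_0}=F^0(y)+J,\qquad Ee^{t\eta_0}y=Ey. \tag{11}$$

Thus $e^{t\eta_0}$ maps $\Omega$ into itself. For $y\in\Omega$, the curve $e^{t\eta_0}y$ is bounded and polynomial in $t$, hence constant. As $\Omega$ is open and nonempty, $\eta_0=0$. By (11), $e^{t\xi_0}$ then preserves a positive definite form. It too is bounded and polynomial in $t$, so $\xi_0=0$. This is a contradiction. □

**Theorem 4.4.** *Given a rational pencil $F$ with $F_0=0$, representations of all entries of the orthogonal projector onto $V$ can be computed in polynomial time.*

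**Proof.** Consider the following procedure with parameters $\mu>0$ and $\varepsilon\in(0,1)$. It will be encoded by programs rather than executed.

*Step 1.* Take $\tilde x_\varepsilon$ as in (5).

*Step 2.* Compute the pivoted Cholesky factorizations of $Y_\varepsilon$ and $X_\varepsilon$. End a block after $l$ when $\sigma_l>\mu\sigma_{l+1}$, and after $i$ when $\delta_i>\mu\delta_{i+1}$. Use these blocks to form $\mathcal E$ and $\tilde z=(T_\varepsilon,Q_\varepsilon)$. Form $\Phi$ as in (9), using the triples with $\sigma_l>\mu\delta_i\delta_j$. Take the free matrix entries as coordinates on $\mathcal E$, put $\Gamma=\Phi'(\tilde z)$, and compute the coefficients of

$$p(h)=h-\mu(\Gamma^T\Gamma)^{-1}\Gamma^T\Phi(\tilde z+h/\mu).$$

Extend $p$ by zero coefficients to all $s=m^2+n^2$ matrix entries.

*Step 3.* Take the fixed point $h^*$ of $p$ in $[-1,1]^s$.

*Step 4.* Put $(T,Q)=\tilde z+h^*/\mu$. Output the orthogonal projector onto the span of the columns $Te_l$ with $\mu\sigma_l>1$.

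Steps 2 and 4 are given by circuits that can be written down in polynomial time. Each choice of a pivot, a block or an index is the value of a test, and it is implemented by multiplication with this value. In a matrix to be inverted, the unselected rows and columns are replaced by those of the identity.

Call $(\mu,\varepsilon)$ *good* if no division by zero occurs, all coefficients of $p$ have modulus at most $\rho_s/4$, and the output is the projector onto $V$. We claim that

$$\text{for every large }\mu,\text{ the pair }(\mu,\varepsilon)\text{ is good for all sufficiently small }\varepsilon. \tag{12}$$

Indeed, by (8), for large $\mu$ and then small $\varepsilon$ the tests detect exactly the conditions $w_l<w_{l+1}$, $r_i<r_{i+1}$, $w_l<r_i+r_j$ and $w_l=0$. So $\mathcal E$ and $\Phi$ are those of Proposition 4.3, and $\tilde z\to z_*=(T_*,Q_*)$ as $\varepsilon\downarrow0$. By that proposition, $(\Gamma^T\Gamma)^{-1}\Gamma^T$ exists and has a limit independent of $\mu$.

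The linear terms of $p$ cancel. Its quadratic and cubic coefficients are $O(1/\mu)$, uniformly for small $\varepsilon$. For fixed $\mu$, its constant term tends to zero with $\varepsilon$. Finally, $\mu(z_*-\tilde z)$ is a fixed point of $p$ and tends to zero, so it equals $h^*$ by Lemma 3.4. Hence $T=T_*$ exactly, and (12) follows.

Goodness is expressed by a formula of polynomial length with a bounded number of quantifier blocks. One states that $v_\varepsilon$ and the coordinates of $\tilde x_\varepsilon$ are the optimal values described with (6), introduces variables for the gates and for $h^*$, and states that the output is a symmetric idempotent matrix with range $K-K$.

By (12), the set of $\mu$ for which all small $\varepsilon$ are good contains a half-line. By Proposition 2.1 it contains $\mu=\Theta_k$, where $k$ is a fixed polynomial in the size of $F$. Define this $\mu$ within the formula by $k$ squarings, and apply Proposition 2.1 to the set of good $\varepsilon$. It follows that $(\Theta_k,1/\Theta_{k'})$ is good, where $k'$ is another fixed polynomial.

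Represent these two parameters by Lemma 3.3. Then encode Steps 1 to 4 by Lemmas 4.1, 3.3, 3.4 and 3.3, respectively. This is a fixed number of successive polynomial time constructions. □

## 5. Convex Semidefinite Programming

We return to a rational pencil $F(x)=F_0+\sum_{i=1}^mx_iF_i$ with feasible set $A$.

**Theorem 5.1.** *There is a polynomial time algorithm which, given a rational pencil $F(x)$, returns a rational pencil $G(x,y)$ with the following properties.*

*(i) $A=\{x\mid G(x,y)\succeq0\text{ for some }y\}$.*

*(ii) If $A\ne\emptyset$ and $\ell$ is a real affine function of $x$ that is bounded below on $A$, then there is $Z\succeq0$ with $\ell(x)-\inf_A\ell=\operatorname{Tr}[ZG(x,y)]$ for all $x,y$.*

*(iii) If $A=\emptyset$, then there is $Z\succeq0$ with $\operatorname{Tr}[ZG]\equiv-1$.*

*(iv) If $A\ne\emptyset$, then there are a feasible point $(a,b)$ and $Z\succeq0$ with $\operatorname{Tr}[ZG]\equiv0$ and $G(a,b)+Z\succ0$. That is, $G$ has singularity degree at most one.*

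**Proof.** Apply Theorem 4.4 to the pencil $\operatorname{diag}(x_0F_0+\sum_ix_iF_i,\ x_0)$. Let $K$ be its cone, $V=K-K$, and $P=(P_{ij})_{0\le i,j\le m}$ the projector onto $V$. If $A=\emptyset$, then $x_0=0$ on $V$. If $a\in A$, adding $(1,a)$ to any point of $K$ gives a positive multiple of a point of $\{1\}\times A$. In that case $\{1\}\times A$ spans $V$. In both cases,

$$\operatorname{aff}A=\{x\mid(I-P)(1,x)=0\}. \tag{13}$$

We first express multiplication by a represented number $\alpha$. Let $(\ell^+,G^+)$ and $(\ell^-,G^-)$ represent $\alpha$ and $-\alpha$, with multipliers $Z^\pm$. Homogenize them by multiplying their constant terms by a variable $s$, and impose

$$G^\pm(s,y^\pm)\succeq0,\qquad\pm t-\ell^\pm(s,y^\pm)\ge0. \tag{14}$$

By (2), identically in all variables,

$$\pm(t-\alpha s)=\operatorname{Tr}[Z^\pm G^\pm(s,y^\pm)]+\big(\pm t-\ell^\pm(s,y^\pm)\big). \tag{15}$$

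Conversely, if $s>0$ and $t=\alpha s$, then (14) holds with $y^\pm$ equal to $s$ times the minimizers.

For every pair $(i,j)$ take two copies of (14) with $\alpha=P_{ij}$, in variables $(s_{ij},t_{ij})$ and $(s'_{ij},t'_{ij})$. Let $G$ consist of $F(x)$, these copies, and the equations

$$x_j=s_{ij}-s'_{ij},\qquad x_i=\sum_{j=0}^m(t_{ij}-t'_{ij})\qquad(0\le i,j\le m), \tag{16}$$

where $x_0=1$. Call an affine function *derivable* if it equals $\operatorname{Tr}[ZG]$ for some $Z\succeq0$. The derivable functions form a convex cone. By (15) and (16), every real linear combination of the components of $(I-P)(1,x)$ is derivable.

(i) The projection is contained in $A$, since $F$ is part of $G$. Given $x\in A$, write each $x_j$ as a difference of two positive numbers and use (13) to satisfy (14) and (16).

(iii) If $A=\emptyset$, the component of $(I-P)(1,x)$ with index $0$ is the constant $1$. So $-1$ is derivable.

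(ii) Take $a$ in the relative interior of $A$. Then $\ker F(a)\subset\ker F(x)$ for all $x\in A$, and hence for all $x\in\operatorname{aff}A$. On $\operatorname{aff}A$, therefore, $A$ is described by the compression of $F$ to the range of $F(a)$. This compression is positive definite at $a$. Duality under Slater's condition gives $Z'\succeq0$ such that $\ell-\inf_A\ell-\operatorname{Tr}[Z'F]$ vanishes on $\operatorname{aff}A$. (If $F(a)=0$, then $A$ is affine and $Z'=0$ will do.) By (13), this difference is a linear combination of the components of $(I-P)(1,x)$. So $\ell-\inf_A\ell$ is derivable.

(iv) Lift the same point $a$ as in (i). We exhibit dual matrices with $\operatorname{Tr}[ZG]\equiv0$ that cover all blocks.

- For each copy of (14), add the two identities (15). By regularity, the resulting matrix is strictly complementary on the blocks of that copy.
- For each equation in (16), give weight one to both of its inequalities.
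- On the block $F$, take the projector $Z_0$ onto $\ker F(a)$. The function $-\operatorname{Tr}[Z_0F]$ vanishes on $\operatorname{aff}A$, so it is derivable. Add a matrix that derives it.

The sum of these matrices has the required properties. □

Part (ii) concerns objectives in the original variables $x$. We make no such claim for objectives involving $y$. The following example shows that (iv) cannot be improved to strict feasibility, and that appending rational linear equations in $x$ is not enough for (ii).

**Example 5.2.** Let $F(x)\succeq0$ be the system

$$\begin{pmatrix}1&x_1&x_3\\x_1&2&x_2\\x_3&x_2&1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}2x_1&2\\2&x_1\end{pmatrix}\succeq0.$$

Then $A=\{(\sqrt2,\sqrt2s,s)\mid|s|\le1\}$. This set has empty interior, yet no nontrivial rational affine equation holds on it. So it is not the projection of a system that is strictly feasible on a rational affine subspace.

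The objective $x_2-\sqrt2x_3$ vanishes on $A$ and has no multiplier. Indeed, at $(\sqrt2,0,0)$ the kernel of the first block is spanned by $(\sqrt2,-1,0)$, so $\operatorname{Tr}[ZF(x)]$ could depend only on $x_1$.

Now append $x_3=s_1-s_2$, $x_2=t_1-t_2$ and

$$\begin{pmatrix}s_i&t_i\\t_i&2s_i\end{pmatrix}\succeq0,\qquad\begin{pmatrix}2t_i&2s_i\\2s_i&t_i\end{pmatrix}\succeq0\qquad(i=1,2).$$

The projection is still $A$. Evaluating these two quadratic forms at $(\sqrt2,-1)$ and $(1,-\sqrt2)$, respectively, gives $2\sqrt2(\sqrt2s_i-t_i)$ and $4(t_i-\sqrt2s_i)$. Hence the objective now has a multiplier.

The next result has the hypothesis of [9, Corollary 4.4] and replaces the sequence of multipliers in that corollary by a single matrix.

**Corollary 5.3.** *Let $F$ be rational, and let $G$ be as in Theorem 5.1. Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and convex. Suppose that $\operatorname{Epi}f^*+\operatorname{Epi}\delta_A^*$ is closed, as it is whenever $f$ is real-valued. Let $G(a,b)\succeq0$ with $a\in\operatorname{dom}f$. Then $a$ minimizes $f$ over $A$ if and only if there is $Z\succeq0$ such that*

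$$\hat G^*(Z)\in\partial f(a)\times\{0\}\qquad\text{and}\qquad\operatorname{Tr}[ZG(a,b)]=0.$$

Here $f^*$ is the conjugate of $f$, and $\delta_A^*$ is the support function of $A$.

**Proof.** The two conditions say that $\operatorname{Tr}[ZG(x,y)]\equiv u^T(x-a)$ for some $u\in\partial f(a)$. If they hold, then $f(x)-f(a)\ge u^T(x-a)\ge0$ on $A$. Conversely, if $a$ is a minimizer, then by [9, Proposition 3.7] it minimizes $u^Tx$ over $A$ for some $u\in\partial f(a)$. Apply Theorem 5.1(ii). □

Some hypothesis on an extended-valued $f$ is needed here, since $\partial f(a)$ may be empty. If the epigraph of $f$ is a projection of the feasible set of a rational pencil, as in Examples 3.4 and 4.3 of [9], one can apply Theorem 5.1 to that pencil together with $F$. This gives an ordinary multiplier for the epigraphical problem with no closure hypothesis.

**Corollary 5.4.** *Let $F$ be rational with $A\ne\emptyset$, and let $G$ be as in Theorem 5.1. There is $C>0$ such that $t\ge0$ and $G(x,y)+tI\succeq0$ imply $\operatorname{dist}(x,A)\le C(1+\|x\|)t$.*

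**Proof.** We have $\operatorname{Tr}[ZG(x,y)]\ge-t\operatorname{Tr}Z$ for every $Z\succeq0$. Since the components of $(I-P)(1,x)$ and their negatives are derivable, the projection $\bar x$ of $x$ onto $\operatorname{aff}A$ satisfies $\|x-\bar x\|\le C_1t$. Hence $F(\bar x)\succeq-C_2tI$.

Let $a$ be in the relative interior of $A$, and choose $c>0$ with $F(a)\succeq cI$ on the range of $F(a)$. For $\theta=C_2t/(c+C_2t)$, the point $(1-\theta)\bar x+\theta a$ lies in $A$. Its distance from $x$ is at most $C_1t+(C_2/c)\|x-a\|t$. □

If only the optimal value and an optimal solution have to be preserved, all degeneracy can be removed.

**Theorem 5.5.** *There is a polynomial time algorithm which converts a rational program $(\ell,F)$ with finite value $\alpha$ into a regular rational program with value $\alpha$. If $(\ell,F)$ has a minimizer, then the first $m$ coordinates of the unique minimizer of the new program form the minimizer of $(\ell,F)$ of least Euclidean norm.*

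**Proof.** Suppose first that a coordinate $x_j$ has a constant value $\beta$ on the nonempty feasible set of a rational pencil. With $V$ and $P$ as in the proof of Theorem 5.1, we have $x_j=\beta x_0$ on $V$, and $P_{00}>0$. Hence $\beta=P_{j0}/P_{00}$. If the feasible set is empty, then $P_{00}=P_{j0}=0$. By Theorem 4.4 and Lemma 3.3 we can in either case represent

$$\frac{P_{j0}}{P_{00}+1-\chi(P_{00})}, \tag{17}$$

which equals $\beta$ in the first case and $0$ in the second.

Next, the set of minimizers of any rational program $(\ell,F)$ is a projection of the feasible set of a rational pencil computable in polynomial time. With $G$ as in Theorem 5.1, take the following system in $(x,Z)$:

$$F(x)\succeq0,\qquad Z\succeq0,\qquad\ell(x')-\operatorname{Tr}[ZG(x',y')]=\ell(x)\ \text{ for all }x',y'. \tag{18}$$

The last condition is a finite system of linear equations in $(x,Z)$.

By Theorem 5.1(ii), the problem of maximizing $t$ subject to $Z\succeq0$ and $\ell-t\equiv\operatorname{Tr}[ZG]$ attains the value $\alpha$. Apply (18) to this problem, and then (17) to the coordinate $t$. This gives a representation of $\alpha$.

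Now consider the problem of minimizing $r$ subject to $r\ge\|x\|^2$ and the system (18) for $(\ell,F)$. Apply (18) to it, and then (17) to each $x_j$. This gives representations of numbers $a_1,\dots,a_m$, which form the least norm minimizer of $(\ell,F)$ whenever a minimizer exists.

Finally, represent $a_0=\alpha-\sum_{j=1}^ma_j$ by Lemma 3.3. The linear program

$$\text{minimize }t\quad\text{subject to}\quad x_j\ge a_j\ \ (1\le j\le m),\qquad t-\sum_{j=1}^mx_j\ge a_0$$

is regular. Its minimizer is $(a_1,\dots,a_m,\alpha)$, and all its multipliers equal one. Lemma 3.1(ii) completes the proof. □

For any rational pencil, the number $\chi(P_{00})$ is $1$ if the pencil is feasible and $0$ otherwise, and a representation of it can be computed in polynomial time. Consequently, approximating the value of a regular rational program to within $1/3$, with no bound on the size of its solution, is at least as hard as deciding general semidefinite feasibility.
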